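# Jacobian gaps and the number of solutions for eigenvector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real eigenvalue problems $A(v)v=\lambda v$, where the symmetric $n\times n$ matrix $A(v)$ is a continuously differentiable function of the line spanned by $v$. The implicit method of Jarlebring and Upadhyaya selects in each step an eigenvalue of the Jacobian $J(v)$ of $A(v)v$. We ask how many solutions are fixed points of the method if the selected eigenvalue is real, simple and continuous for all $v$. If $n$ is odd there is exactly one, up to sign, regardless of the size of the nonlinearity. If $n$ is even the same holds, provided that the selected eigenvector omits some direction. Without this proviso every number occurs, including zero. We also consider problems where $J(v)$ has $n$ distinct real eigenvalues for all $v$. They have at least $n$ solutions unless $n$ is $2$, $4$ or $8$. In each of these three dimensions we construct such a problem without any solution.

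## 1 Introduction

Let $n\ge 2$, let $\mathbb S$ be the unit sphere in $\mathbb R^n$, and let $A$ map nonzero vectors to real symmetric $n\times n$ matrices. We are concerned with the pairs $(v,\lambda)\in\mathbb S\times\mathbb R$ that satisfy

$$A(v)v=\lambda v. \tag{1}$$

Throughout, $A$ is continuously differentiable and $A(\alpha v)=A(v)$ for all $\alpha\neq0$. The solutions $v$ and $-v$ are counted as one.

Let $J(v)$ be the Jacobian of $f(v)=A(v)v$. The scaling invariance gives $J(\alpha v)=J(v)$ and

$$J(v)v=A(v)v, \tag{2}$$

see [11, Lemma 2.1]. Jarlebring and Upadhyaya [12] used this identity to turn an implicit Newton method into the iteration

$$J(v^{(k)})v^{(k+1)}=\lambda^{(k+1)}v^{(k+1)}, \tag{3}$$

which they call the J-version. One eigenvalue of $J(v^{(k)})$ has to be selected in each step, for instance the leftmost one. Since $J(v)$ is in general not symmetric, this eigenvalue may be complex, and it may also be multiple.

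Suppose that neither difficulty occurs for any $v$. *How many solutions of (1) are then fixed points of (3)?* For a linear problem there is one. We show that the answer is the same for all nonlinear problems precisely when $n$ is odd, and we determine what can happen when $n$ is even.

The spectrum of $J$ *at a solution* is well understood. It governs the stability of the solution and the local convergence of inverse iteration [11], also in Hilbert spaces [1] and under phase invariance [10]. Uniqueness results for (1) have used other hypotheses. Cai, Zhang, Bai and Li [3] obtain existence and uniqueness when a uniform spectral gap of $A(v)$ exceeds a Lipschitz constant of $A$. Nonlinear Perron–Frobenius theory [16] requires an order-preserving map. Degree theory has been used to prove existence and global continuation of eigenvectors [2], [18]. To our knowledge, it has not been observed that a gap in the spectrum of $J$ can give existence and uniqueness with no bound on the nonlinearity and no order structure.

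Our tools are classical. Uniqueness follows when all fixed points have the same index, as in Kellogg's theorem [13]. The counterexamples use Gromov's convex integration [8]. Lax [15] and Friedland, Robbin and Sylvester [5] found restrictions on the dimension for linear families of matrices with real and distinct eigenvalues. Our families are not linear, but they must be Jacobians, which is the main difficulty in the constructions.

The results are organized as follows. In Section 2 we call a continuous selection of a real simple eigenvalue of $J$ a *branch*.

- In Section 3 we prove that a branch contains exactly one solution if $n$ is odd, or if its eigenvector omits some direction (Theorem 1). We deduce criteria for the uniqueness of local minimizers and of positive solutions.
- In Section 4 we show that, for every even $n$ and every $N\ge0$, some problem has a leftmost branch with exactly $N$ solutions (Theorem 2).
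- In Section 5 we assume that $J(v)$ always has $n$ distinct real eigenvalues. This guarantees a solution if and only if $n\notin\{2,4,8\}$ (Theorem 3).

We use the Euclidean and spectral norms, and write $\mathbb P=\mathbb S/\{\pm1\}$. Functions on $\mathbb P$ are even functions on $\mathbb S$, and vector fields on $\mathbb P$ are odd tangent fields on $\mathbb S$. The symbol $\nabla$ denotes the gradient or the covariant derivative on the sphere.

## 2 Notion of branch

**Definition 1 (Branch).** A *branch* is a continuous function $\mu:\mathbb P\to\mathbb R$ such that $\mu(v)$ is an algebraically simple eigenvalue of $J(v)$ for every $v$. A solution $(v,\lambda)$ *lies on* the branch if $\lambda=\mu(v)$. The number of such solutions is denoted by $N(\mu)$.

We say that a real matrix *has a gap* if it has a real simple eigenvalue which is smaller than the real parts of all other eigenvalues. This is an open condition. If every $J(v)$ has a gap, these eigenvalues form a branch, the *leftmost branch*.

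Every branch has a continuous *eigenvector map* $y:\mathbb S\to\mathbb S$ with $J(v)y(v)=\mu(v)y(v)$. For $n\ge3$ this holds because $\mathbb S$ is simply connected. For $n=2$ the eigenline is a $\pi$-periodic function of the polar angle, so a continuous unit eigenvector is $2\pi$-periodic. The iteration (3) now reads $v^{(k+1)}=\pm y(v^{(k)})$. By (2),

$$v\text{ is a solution on the branch}\iff y(v)=\pm v. \tag{4}$$

**Example 1 (A gap of $A$ carries no information).** The matrix $A(v)-\sigma vv^T/v^Tv$ gives the same solution vectors as $A(v)$. If $\sigma>2\max\|A(v)\|$, its smallest eigenvalue is simple for all $v$, and every solution belongs to that eigenvalue. Hence any problem can be rewritten so that $A$ has a gap. The Jacobian is only changed to $J(v)-\sigma I$, so no branch is created.

We will often split $f$ into its radial and tangential parts,

$$f(v)=c(v)v+F(v),\qquad v^TF(v)=0,\quad v\in\mathbb S.$$

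The solutions of (1) are the zeros of $F$.

**Lemma 1 (Block form of the Jacobian).** *With respect to the splitting $\mathbb R^n=\mathbb Rv\oplus v^\perp$,*

$$J(v)=cI+\begin{bmatrix}0&(\nabla c-F)^T\\ F&\nabla F\end{bmatrix}. \tag{5}$$

*Every smooth function $c$ and smooth vector field $F$ on $\mathbb P$ arise from a smooth, symmetric and scaling invariant $A$.*

*Proof.* The first block column is (2). For $w\perp v$, differentiating $v^TF=0$ shows that the derivative of $F$ along $w$ has radial component $-F^Tw$. Therefore
$$J(v)w=(\nabla c-F)^Tw\,v+cw+(\nabla F)w.$$
For the last statement, take $A(v)=cI+Fv^T+vF^T$ on $\mathbb S$ and extend it by scaling invariance. ∎

## 3 Counting theory

### 3.1 The counting formula

We need the fast local convergence of (3), found in [12], in the following form.

**Lemma 2.** *If $v_*$ is a solution on a branch, then $y(v)-y(v_*)=o(\|v-v_*\|)$ as $v\to v_*$.*

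*Proof.* Let $\lambda_*=\mu(v_*)$. By (2) and the continuity of $J$,

$$r(v):=J(v)v_*-\lambda_*v_*=f(v)-f(v_*)-J(v)(v-v_*)=o(\|v-v_*\|).$$

Since $\lambda_*$ is simple, each matrix $X$ near $J(v_*)$ has exactly one eigenvalue near $\lambda_*$. Its unit eigenvector $Y(X)$ near $y(v_*)$ is a smooth function of $X$. For $v$ near $v_*$ we have $Y(J(v))=y(v)$. The matrix $J(v)-r(v)v_*^T$ has the eigenpair $(\lambda_*,v_*)$, so $Y(J(v)-r(v)v_*^T)=y(v_*)$. Thus $y(v)-y(v_*)=O(\|r(v)\|)$. ∎

**Theorem 1 (Number of solutions on a branch).** *Let $\mu$ be a branch with eigenvector map $y$.*

*(a) If $n$ is odd, then $N(\mu)=1$.*

*(b) If $n$ is even, then $N(\mu)=1-\deg y$. In particular, $N(\mu)=1$ if $y$ is not surjective.*

*Proof.* The Lefschetz–Hopf theorem [7] states that if a continuous map $g:\mathbb S\to\mathbb S$ has finitely many fixed points, then their indices add up to $1+(-1)^{n-1}\deg g$. A fixed point at which $g$ has derivative zero is isolated and has index $+1$. If all fixed points are of this kind, there are finitely many by compactness, and

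$$\#\operatorname{Fix}(g)=1+(-1)^{n-1}\deg g. \tag{6}$$

By (4) and Lemma 2, this applies to both $y$ and $-y$, which together have $2N(\mu)$ fixed points. Since $\deg(-y)=(-1)^n\deg y$, we obtain

$$2N(\mu)=2+\big((-1)^{n-1}-1\big)\deg y.$$

This gives both formulas. A map which is not surjective has degree zero. ∎

### 3.2 Uniqueness criteria

The solutions of (1) are the equilibria of the normalized flow $\dot v=-F(v)$, whose stability was related to $J$ in [11]. Theorem 1 makes that relation global. In the next result the nonlinearity is compared with the *spread* of the spectrum of a fixed matrix $A_0$, and no lower bound on the size of any gap is required.

**Corollary 1 (Unique stable solution).** *Suppose that $J(v)$ has a gap for every $v$. If $n$ is even, suppose also that*

$$2\max_{v\in\mathbb S}\|J(v)-A_0\|<\lambda_{\max}(A_0)-\tfrac1n\operatorname{tr}A_0 \tag{7}$$

*for some symmetric $A_0$. Then exactly one solution is a linearly stable equilibrium of the flow, and all others are linearly unstable. If $F=\nabla E$ for a function $E$ on $\mathbb P$, then $E$ has exactly one local minimizer.*

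*Proof.* Let $\mu$ be the leftmost branch. Assume (7), and denote the maximum in it by $\eta$. Then $\mu(v)\le\frac1n\operatorname{tr}J(v)\le\frac1n\operatorname{tr}A_0+\eta$. If $y(v)$ were an eigenvector of $A_0$ for $\lambda_{\max}(A_0)$, we would also have $\mu(v)=y(v)^TJ(v)y(v)\ge\lambda_{\max}(A_0)-\eta$, contradicting (7). So $y$ is not surjective. Hence $N(\mu)=1$ for both parities of $n$.

At a solution $(v,\lambda)$, formula (5) shows that the spectrum of $J(v)-\lambda I$ consists of $0$ and the spectrum of $\nabla F$. If the solution lies on the branch, all eigenvalues of $\nabla F$ have positive real part. Otherwise $\mu(v)-\lambda<0$ is an eigenvalue of $\nabla F$. If $F=\nabla E$, then $\nabla F$ is the Hessian of $E$, which gives the last claim. ∎

Consequently, if $n$ is odd and the energy has two local minimizers on $\mathbb P$, the leftmost rule in (3) must fail to single out a real simple eigenvalue at some $v$.

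The argument also works when the eigenvalue can only be selected on a cone. A matrix is *algebraically positive* [14] if some real polynomial in it has only positive entries. This includes irreducible matrices with nonpositive off-diagonal entries, matrices with a positive power, and matrices with a positive shifted inverse.

**Corollary 2 (Unique positive solution).** *If $J(v)$ is algebraically positive for every $v\in\mathbb S$ with $v\ge0$, then (1) has exactly one solution with $v\ge0$, and it is positive.*

*Proof.* Let $p(J(v))$ be positive. Its Perron root is simple, and its unit Perron vector $y(v)>0$ is its only nonnegative unit eigenvector. Since $J(v)$ commutes with $p(J(v))$, the vector $y(v)$ is an eigenvector of $J(v)$. The eigenvalue is simple, because the Perron root is, and $J(v)$ has no other nonnegative unit eigenvector. The same $p$ works near $v$, so $y$ is continuous.

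The map $g(v)=y(|v|)$, with entrywise absolute values, is defined on all of $\mathbb S$ and has degree zero. By (2), its fixed points are the nonnegative solutions. They are positive, so $g=y$ near each of them, and the proof of Lemma 2 applies. Now (6) gives exactly one fixed point. ∎

**Example 2 (Gross–Pitaevskii equation).** Let $A(v)=L+\beta\operatorname{diag}(v)^2/v^Tv$, where $\beta\ge0$ and $L$ is symmetric and irreducible with nonpositive off-diagonal entries. On $\mathbb S$,
$$J(v)=L+3\beta\operatorname{diag}(v)^2-2\beta\operatorname{diag}(v)^2vv^T.$$
For $v\ge0$ this matrix is irreducible with nonpositive off-diagonal entries. Corollary 2 recovers the known uniqueness of the positive ground state for all $\beta\ge0$; see, e.g., [4]. The corollary itself requires no sign pattern.

## 4 Constructions in even dimension

To show that the degree in Theorem 1(b) need not vanish, we must produce Jacobians with prescribed spectral properties. We do so by adding small functions whose derivatives follow a prescribed curve of rank-one matrices. The following lemma is a version of the basic step of convex integration [8]. A self-contained proof is given in Appendix A.

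**Lemma 3 (Prescribed oscillation).** *Let $\xi$ be a continuous vector field on $\mathbb P$. Let $\gamma:\mathbb P\times[0,1]\to\mathbb R^k$ be continuous with $\int_0^1\gamma(v,t)\,dt=0$ for all $v$. For every $\varepsilon>0$ there are a smooth $u:\mathbb P\to\mathbb R^k$ and a continuous $\tau:\mathbb P\to[0,1]$ such that, for all $v$,*

$$\|u(v)\|<\varepsilon,\qquad \|du(v)-\gamma(v,\tau(v))\,\xi(v)^T\|<\varepsilon.$$

**Theorem 2 (Every number occurs).** *Let $n$ be even and let $N\ge0$ be an integer. There is a smooth $A$ such that $J(v)$ has a gap for every $v$ and exactly $N$ solutions lie on the leftmost branch.*

*Proof.* **Step 1: the zero set.** We construct a smooth vector field $F_0$ and a smooth function $E$ on $\mathbb P$ such that $F_0=\nabla E$ near the zero set $Z$ of $F_0$. With $H=\nabla^2E$, the set $Z$ will consist of

- $N$ points, called *wells*, at which $H$ is positive definite;
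- finitely many closed hypersurfaces, called *ridges*, near which the smallest eigenvalue of $H$ is negative and simple, and $F_0$ lies in its eigenspace.

For $N=0$ take $E=0$ and $F_0(v)=\Omega v$, with $\Omega$ skew-symmetric and orthogonal. For $N=1$ take $F_0=\nabla E$ with $E=-v_1^2$, which has one well and the ridge $v_1=0$. For $n=2$ and any $N\ge1$ take $F_0=\nabla E$ with $E=-\cos 2N\vartheta$, where $\vartheta$ is the polar angle.

For $n\ge4$ it remains to increase $N$ by two. Choose a small closed ball $B\subset\mathbb P$ on which $F_0\ne0$. Consider the function $1-\cos(r/\rho)$, where $r$ is the distance to a point and $\rho$ is small. The radial direction is an eigenvector of its Hessian, with eigenvalue $\rho^{-2}\cos(r/\rho)$, and the other eigenvalues vanish at $r=\pi\rho$. This gives two models.

- The ball $r\le\pi\rho/2$ contains one well. On its boundary the gradient points outward and has degree $1$.
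- The ball $r\le3\pi\rho/2$ contains one well and the ridge $r=\pi\rho$. On its boundary the gradient points inward and has degree $(-1)^{n-1}=-1$.

Place disjoint copies of the two models inside $B$. The degree of $F_0$ on $\partial B$ is $0=1+(-1)$. By Hopf's extension theorem [9], a map of degree zero from the boundary of a compact connected oriented $m$-manifold to $S^{m-1}$ extends to the manifold. Hence the field extends without zeros to the rest of $B$. We smooth the field and extend $E$ smoothly to $\mathbb P$, changing neither near the zeros.

**Step 2: a gap near $Z$.** Choose a compact neighborhood $U$ of $Z$ so small that the properties above, including $F_0=\nabla E$, hold on a neighborhood of $U$. (If $Z$ is empty, so is $U$.) We claim that on $U$ the symmetric matrix

$$B_M=\begin{bmatrix}0&MF_0^T\\ MF_0&H\end{bmatrix}$$

has a gap for every $M>0$. Its smallest eigenvalue $\nu$ satisfies $\nu\le\min\{0,\lambda_{\min}(H)\}$. If $\nu$ were multiple, it would have an eigenvector of the form $(0,w)$. Then $F_0^Tw=0$ and $Hw=\nu w$, so $\nu=\lambda_{\min}(H)\le0$. This is impossible near a well. Near a ridge it forces $F_0=0$, but then $B_M=\operatorname{diag}(0,H)$ has a gap. The claim follows.

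**Step 3: a gap everywhere.** Let $\kappa=F_0^T\nabla E$, which equals $\|F_0\|^2$ near $U$. We can therefore choose a continuous function $a$ on $\mathbb P$ that vanishes on $U$ and satisfies

$$\kappa+\tfrac1{16}a^2\|F_0\|^4>0\quad\text{on }\mathbb P\setminus Z. \tag{8}$$

The functions

$$\gamma_1=a\cos2\pi t,\qquad \gamma_2=a^2\|F_0\|^2\Big(\tfrac1{16}-\tfrac14\min\{\cos2\pi t,0\}^2\Big)$$

have mean zero in $t$. Lemma 3 with $\xi=F_0$ gives $u=(u_1,u_2)$ and $\tau$. We define $A$ through Lemma 1 by

$$F=(1+Mu_1)F_0,\qquad c=(M^2+1)E+M^2u_2.$$

For fixed $M$, formula (5) gives $J(v)-cI=C_M(v,\tau(v))+O(\varepsilon)$ uniformly in $v$, where

$$C_M(v,t)=\begin{bmatrix}0&\big((M^2+1)\nabla E-F_0+M^2\gamma_2F_0\big)^T\\ F_0&\nabla F_0+M\gamma_1F_0F_0^T\end{bmatrix}.$$

This compact family of matrices does not depend on $\varepsilon$. We show that all its members have a gap when $M$ is large.

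Let $D=\operatorname{diag}(M,I)$. On $U$ we have $D^{-1}C_MD=B_M$, and Step 2 applies. On the closure of $\mathbb P\setminus U$ we have $F_0\neq0$, and as $M\to\infty$,

$$\frac1MD^{-1}C_MD\longrightarrow C_\infty=\begin{bmatrix}0&(\nabla E+\gamma_2F_0)^T\\ F_0&\gamma_1F_0F_0^T\end{bmatrix}$$

uniformly in $(v,t)$. The range of $C_\infty$ lies in the span of $(1,0)$ and $(0,F_0)$. Its characteristic polynomial is therefore $\nu^{n-2}(\nu^2-b\nu-d)$, where

$$b=\gamma_1\|F_0\|^2,\qquad d=\kappa+\gamma_2\|F_0\|^2>-\tfrac14\min\{b,0\}^2$$

by (8). If $b\ge0$, then $d>0$ and the quadratic factor has roots of opposite signs. If $b<0$, it has distinct real roots, the smaller of which is below $b/2<0$. In both cases $C_\infty$ has a gap.

By compactness we can fix $M$ such that every $C_M(v,t)$ has a gap. We then fix $\varepsilon<1/M$ so small that every $J(v)$ has a gap.

**Step 4: the count.** Since $1+Mu_1>0$, the solutions are exactly the points of $Z$. There $\lambda=c$, and the spectrum of $J-cI$ consists of $0$ and the spectrum of $(1+Mu_1)H$. So the wells lie on the leftmost branch and the points of the ridges do not. ∎

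## 5 Real and distinct eigenvalues

We now consider the case in which every eigenvalue can be selected in (3). The ordered eigenvalues of $J(v)$ then form $n$ branches.

**Theorem 3 (Exceptional dimensions).** *Suppose that $J(v)$ has $n$ distinct real eigenvalues for every $v$. Then all branches contain the same number $N$ of solutions, and (1) has exactly $nN$ solutions.*

*(a) If $n$ is odd, or if one of the eigenvector maps is not surjective, then $N=1$.*

*(b) If $n\notin\{2,4,8\}$, then $N$ is odd. In particular, there are at least $n$ solutions.*

*(c) For each $n\in\{2,4,8\}$ there is a smooth $A$ which satisfies the hypothesis and has $N=0$.*

### 5.1 Proof of the count and of (a) and (b)

By (2), every solution lies on exactly one branch. The eigenvector maps $y_1,\dots,y_n$ are pointwise linearly independent. Hence $(1-s)y_i+sy_j$ never vanishes for $s\in[0,1]$, and all $y_i$ have the same degree. The count and (a) now follow from Theorem 1.

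For (b) we may assume that $n$ is even. The map $[y_1,\dots,y_n]:\mathbb S\to GL_n(\mathbb R)$ is the clutching function of a vector bundle of rank $n$ over $S^n$. Its Euler number is $\pm\deg y_1$, and modulo two this is the Stiefel–Whitney class $w_n$. By a theorem of Milnor [17], based on Bott periodicity, every real vector bundle over $S^n$ has $w_n=0$ unless $n\in\{1,2,4,8\}$. So $\deg y_1$ is even, and $N=1-\deg y_1$ is odd. ∎

**Example 3 (Totally positive Jacobians).** A matrix whose minors are all positive has distinct real eigenvalues, and the eigenvector of the $k$th largest has exactly $k-1$ sign changes [6]. Suppose that all minors of $J(v)$ are positive for every $v$. The first eigenvector map is then not surjective. By (a), problem (1) has exactly $n$ solutions, one with $k$ sign changes for each $k=0,\dots,n-1$.

### 5.2 A family of matrices

For (c) we first solve an algebraic problem. In the rest of this section the standard basis of $\mathbb R^n$ is $e_0,\dots,e_{n-1}$.

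**Lemma 4.** *Let $n\ge4$. There are continuous vector-valued functions $\gamma_j$ and $\xi_j$, with $\xi_j\perp e_0$ and $\int_0^1\gamma_j\,dt_j=0$, such that*

$$C(t)=e_1e_0^T+\sum_{j=1}^{n-1}\gamma_j(t_1,\dots,t_j)\,\xi_j(t_1,\dots,t_{j-1})^T$$

*has $n$ distinct real eigenvalues for every $t\in[0,1]^{n-1}$.*

*Proof.* Put $z_0=e_0$, $z_1=e_1$ and $q_1=e_2$. For $j=1,\dots,n-3$ let

$$z_{j+1}=\cos(2\pi t_j)\,q_j+\sin(2\pi t_j)\,e_{j+2},\qquad q_{j+1}=-\sin(2\pi t_j)\,q_j+\cos(2\pi t_j)\,e_{j+2},$$

and take $\xi_j=z_j$ and $\gamma_j=z_{j+1}$. With $q=q_{n-2}$, the vectors $z_0,\dots,z_{n-2},q$ form an orthonormal basis. Next, with $\alpha=\cos2\pi t_{n-2}$, take

$$\xi_{n-2}=q,\qquad \gamma_{n-2}=\alpha q+\alpha z_1+\big(\tfrac12-\alpha^2\big)z_0.$$

Each of these $\gamma_j$ has mean zero in $t_j$. Finally take

$$\xi_{n-1}=z_{n-2},\qquad \gamma_{n-1}=\beta q+\sum_{i=0}^{n-2}\sigma_iz_i,$$

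with coefficients to be determined by eigenvalue assignment.

In the basis above, the leading block of $C$ of order $n-1$ is a companion matrix $K$. Its characteristic polynomial is $\lambda^{n-1}-\sigma(\lambda)$, where $\sigma(\lambda)=\sum\sigma_i\lambda^i$. The last row of $\operatorname{adj}(\lambda I-K)$ is $(1,\lambda,\dots,\lambda^{n-2})$. With $h_\alpha(\lambda)=\lambda^{n-1}(\lambda-\alpha)$, a Schur complement therefore gives

$$\det(\lambda I-C)=h_\alpha(\lambda)-\Big[(\lambda-\alpha)\sigma(\lambda)+\beta\big(\tfrac12+\alpha(\lambda-\alpha)\big)\Big].$$

The bracket equals $\beta/2$ at $\lambda=\alpha$. It is thus a linear bijection from the pairs $(\sigma,\beta)$ to the polynomials of degree less than $n$, and it depends continuously on $\alpha$. It remains to find a continuous family of monic polynomials $p_{\alpha,s}$ of degree $n$, with distinct real roots, such that $\int_0^1p_{\alpha,s}\,ds=h_\alpha$. Prescribing $\det(\lambda I-C)=p_{\alpha,t_{n-1}}$ then defines a continuous $\gamma_{n-1}$ with mean zero.

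Fix a monic $h$ of degree $n$ with distinct real roots. Fix a continuous function $\omega$ on $[0,1]$ with mean one that vanishes where $|\cos2\pi s|\le1/2$. Let

$$p_{\alpha,s}=h+M\cos(2\pi s)\,h'+\omega(s)(h_\alpha-h).$$

This polynomial is monic and has the required mean. We check its roots in two cases.

- If $\omega(s)=0$, it agrees with $h$ at the $n-1$ roots of $h'$ and has the signs of $h$ at $\pm\infty$. So it changes sign $n$ times.
- If $\omega(s)\ne0$, then $|M\cos2\pi s|\ge M/2$. For large $M$, uniformly in $\alpha\in[-1,1]$ and $s$, the term containing $h'$ makes $p_{\alpha,s}$ alternate in sign at the $n$ roots of $h$. Each of the $n-1$ intervals between them then contains an odd number of roots, counted with multiplicity, and hence exactly one. The remaining root is real and lies outside these intervals.

In both cases the roots are real and distinct. ∎

### 5.3 Proof of (c)

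For $n=2$ a matrix with a gap has distinct real eigenvalues, so Theorem 2 applies.

For $n=4$ or $n=8$, identify $\mathbb R^n$ with the quaternions or the octonions, with unit $e_0$. For $v\in\mathbb S$ the right multiplication $R_vx=xv$ is orthogonal, $R_ve_0=v$, and $R_{-v}=-R_v$. Thus $R_v$ identifies $e_0^\perp$ with the tangent space of $\mathbb P$ at $v$.

For a smooth $u:\mathbb P\to\mathbb R^n$, extended by scaling invariance, let $f(v)$ be the product $u(v)v$. This map is odd, so by Lemma 1 it comes from an admissible $A$. The product rule gives

$$R_v^TJ(v)R_v=du(v)R_v+\Lambda_v(u(v)),\qquad \Lambda_v(u)x:=R_v^T\big(u(xv)\big). \tag{9}$$

The matrix $\Lambda_v(u)$ is linear in $u$, has norm $\|u\|$, and maps $e_0$ to $u$.

Let $0<\eta<1$ and $D=\operatorname{diag}(\eta^{-1},1,\dots,1)$. For $j=1,\dots,n-1$ in turn, apply Lemma 3 to the vector field and curve

$$R_v\,\xi_j(\tau_1(v),\dots,\tau_{j-1}(v)),\qquad t\mapsto D\gamma_j(\tau_1(v),\dots,\tau_{j-1}(v),t),$$

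and call the results $u_j$ and $\tau_j$. Put $u=\eta e_1+\sum_ju_j$. Since $\xi_j^TD=\xi_j^T$, formula (9) gives, for fixed $\eta$,

$$D^{-1}R_v^TJ(v)R_vD=\sum_{j=1}^{n-1}\gamma_j\xi_j^T+\eta D^{-1}\Lambda_v(e_1)D+O(\varepsilon).$$

The middle term maps $e_0$ to $e_1$ and has norm at most $\eta$ on $e_0^\perp$. Hence $J(v)$ is similar to a matrix within distance $\eta+O(\varepsilon)$ of $C(\tau_1(v),\dots,\tau_{n-1}(v))$.

The matrices $C(t)$ form a compact subset of the open set of real matrices with distinct real eigenvalues. If we choose first $\eta$ and then $\varepsilon$ small enough, every $J(v)$ belongs to this open set. Finally, $u(v)v=\lambda v$ would imply $u(v)=\lambda e_0$. This is impossible when $(n-1)\varepsilon<\eta$, because $\|u(v)-\eta e_1\|<(n-1)\varepsilon$. So (1) has no solution. ∎

## 6 Conclusions and Outlook

A continuous selection of a real simple eigenvalue in the J-version has strong consequences for the underlying problem. In odd dimension it singles out exactly one solution. In even dimension it does so whenever the selected eigenvector omits a direction, and without such a condition any number is possible. Real and distinct eigenvalues of all the Jacobians guarantee a solution except in dimensions $2$, $4$ and $8$.

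These results count fixed points of (3). Each of them attracts nearby iterates by Lemma 2, but we do not claim global convergence. We have also treated only a single real eigenvector. For complex problems with phase invariance the eigenvalue of $J$ at a solution is multiple, and for invariant subspaces the update in [12] is not a standard eigenvalue problem. Both settings would need a different notion of branch.

Two questions remain open for even $n\ge4$. We do not know whether $N\ge2$ can occur in Theorem 3, or whether condition (7) can be dropped from Corollary 1 when $F$ is a gradient.

## Appendix A Proof of Lemma 3

Let $\Gamma=\max\|\gamma\|$, and choose $\delta>0$ with $2n\Gamma\delta<\varepsilon/2$. Every point of $\mathbb P$ has a neighborhood on which $\|\nabla\psi-\xi\|<\delta$ for some smooth $\psi:\mathbb P\to\mathbb R$. The hat functions of a sufficiently fine triangulation therefore give a continuous partition of unity $\chi_1,\dots,\chi_L$ and smooth functions $\psi_1,\dots,\psi_L$ with two properties. At most $n$ of the $\chi_l$ are nonzero at any point, and $\|\nabla\psi_l-\xi\|<\delta$ wherever $\chi_l\ne0$.

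Give the torus $(\mathbb R/2\pi\mathbb Z)^L$ its uniform probability measure, and put

$$s(v,\theta)=\sum_{l=1}^L\chi_l(v)\cos\theta_l,\qquad T(v,\theta)=\operatorname{meas}\{\theta':s(v,\theta')\le s(v,\theta)\}.$$

For each $v$ the distribution of $s(v,\cdot)$ has no atoms. Hence $T$ is continuous, by dominated convergence, and $T(v,\cdot)$ is uniformly distributed on $[0,1]$. It follows that $g(v,\theta)=\gamma(v,T(v,\theta))$ has mean zero in $\theta$.

Let $\bar g_l$ be the average of $g$ over $\theta_{l+1},\dots,\theta_L$, so that $\bar g_0=0$ and $\bar g_L=g$. The differences $g_l=\bar g_l-\bar g_{l-1}$ add up to $g$ and are bounded by $2\Gamma$. Each $g_l$ depends only on $v,\theta_1,\dots,\theta_l$ and has mean zero in $\theta_l$. It vanishes where $\chi_l(v)=0$, since $g$ is then independent of $\theta_l$. Therefore, for all $(v,\theta)$,

$$\Big\|\sum_{l=1}^Lg_l\nabla\psi_l^T-g\,\xi^T\Big\|\le2n\Gamma\delta<\frac\varepsilon2. \tag{10}$$

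Approximate each $g_l$ by a smooth function $\tilde g_l$ of the same variables, again with mean zero in $\theta_l$. Do this so closely that the left-hand side of (10), with $\tilde g_l$ in place of $g_l$, stays below $\varepsilon/2$. The primitive $G_l=\int_0^{\theta_l}\tilde g_l\,d\theta_l$ is smooth and periodic. Define

$$u(v)=\sum_{l=1}^L\frac1{K_l}G_l\big(v,K_1\psi_1(v),\dots,K_l\psi_l(v)\big),\qquad \tau(v)=T\big(v,K_1\psi_1(v),\dots,K_L\psi_L(v)\big).$$

The $l$th term of $u$ is $O(1/K_l)$, and its derivative is

$$\tilde g_l\nabla\psi_l^T+O\Big(\frac{1+K_1+\dots+K_{l-1}}{K_l}\Big),$$

with constants independent of $K_1,\dots,K_L$. Choose $K_1,K_2,\dots,K_L$ successively so large that each term of $u$ and each of these remainders has norm below $\varepsilon/(2L)$. Together with (10), this proves both estimates. ∎
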